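# A Löwner–John theorem for intersections of several ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**
One ellipsoid approximates any convex body in $\mathbb R^n$ within the dilation factor $n$. We study the best factor $\rho_n(T)$ that can be guaranteed with an intersection of $T$ ellipsoids, when the ellipsoids and the center of dilation are chosen freely. For fixed $\varepsilon>0$ and $n^\varepsilon\le T\le e^n$, we prove that $\rho_n(T)$ is of order $n/\ln T$. For all $2\le T\le e^n$, the same holds up to a factor $O((\ln\ln n)^2)$. For fixed $T$, we prove that $\rho_n(T)=(1-o(1))n$. The upper bound is an existence result. The lower bounds also cover halfspaces. In particular, some convex bodies have Banach–Mazur distance at least of order $n/\ln T$ from every polytope with $T$ facets.

**Keywords** Ellipsoidal approximation · Löwner–John ellipsoid · Convex quadratic constraints · Banach–Mazur distance

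**Mathematics Subject Classification** 52A27 · 90C20 · 90C59

## 1 Introduction

Ellipsoidal methods for nonconvex quadratic optimization replace a convex feasible set $\Omega\subset\mathbb R^n$ by a set with few quadratic constraints. Their guarantees come from inclusions of the form

$$
\Omega\ \subseteq\ \mathscr E_1\cap\cdots\cap\mathscr E_T\ \subseteq\ z+R(\Omega-z), \tag{1}
$$

where $\mathscr E_1,\ldots,\mathscr E_T$ are ellipsoids, $z\in\Omega$ and $R\ge1$. The intersection is a relaxation of $\Omega$, and shrinking it about $z$ by the factor $R$ makes it feasible. Let $\rho(\Omega,T)$ be the infimum of $R$ in (1) over all ellipsoids and all $z$, and put

$$
\rho_n(T)=\sup\{\rho(\Omega,T):\ \Omega\subset\mathbb R^n\text{ is a convex body}\}.
$$

The theorem of John (1948), which is sharp for the simplex, states that $\rho_n(1)=n$.

The partial ellipsoidal scheme of Xu et al. (2023) uses more than one ellipsoid. If $\Omega$ is defined by $m$ concentric ellipsoids, dividing them into $T$ groups lowers the factor from $\sqrt m$ to $\sqrt{\lceil m/T\rceil}$. For fixed $T$, the resulting relaxation can be solved to any prescribed accuracy in polynomial time (Bienstock 2016). When the constraints are numerous, Xu et al. recommend the Löwner–John ellipsoid, whose factor depends only on the dimension. This raises the question of how much several ellipsoids can improve John's theorem itself.

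We show that there are absolute constants $c,C>0$ such that, for $n\ge2$ and $2\le T\le e^n$,

$$
c\,\frac n{\ln T}\ \le\ \rho_n(T)\ \le\ C\,\frac n{\ln T}\,\ln^2\!\Big(2+\frac{\ln n}{\ln T}\Big). \tag{2}
$$

This determines the order of $\rho_n(T)$ for $n^\varepsilon\le T\le e^n$, with constants depending only on $\varepsilon$. We also show that $\rho_n(T)/n\to1$ for every fixed $T$. Thus the gain from a fixed number of groups has no counterpart for general convex bodies.

To our knowledge, both sides of (2) are new. Polytope approximation gives a factor $o(n)$ only when $T/n\to\infty$, whereas we obtain it with $\exp(O((\ln\ln n)^2))$ ellipsoids. For polytopes, a lower bound of order $n/\ln T$ was proved by Huang and Rudelson (2026) with a prescribed center of dilation. Our lower bound holds for every center.

Section 2 reviews earlier work and collects standard tools. Section 3 constructs the ellipsoids, first for a simplex and then for a general body. Section 4 gives the examples behind the lower bounds, and Section 5 concludes.

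**Notation.** A convex body is a compact convex set with nonempty interior. $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th unit vector, and $\Delta_N=\{p\in\mathbb R^N:p\ge0,\ \sum_ip_i=1\}$. A convex quadratic inequality is $g(x)\le0$ with $g$ convex and of degree at most two, so linear inequalities are included. It is *valid* on a set if it holds throughout that set. $\mathrm{Ent}(X)$ is the differential entropy of a random vector $X$.

## 2 Preliminary

### 2.1 Approximation by one ellipsoid and by polytopes

For a centrally symmetric body, John's factor improves to $\sqrt n$. Xiong and Freund (2026) give bounds that interpolate between $\sqrt n$ and $n$ according to the symmetry of the body. For a set defined by $m$ convex quadratic inequalities, Fu et al. (1998) used the Dikin ellipsoid, whose sharp factor is $m$ (Zhang and Xia 2026).

Barvinok (2014) showed that a symmetric body can be approximated within any fixed multiple of $\sqrt n$ by a polytope of polynomial size. For general bodies, random sampling and polarity give polytopes with $T$ vertices, or with $T$ facets, and factor $O(n/\ln(T/n))$ when $Cn\le T\le e^n$. See Szarek (2014), Brazitikos et al. (2017) and Naszódi (2019).

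In the other direction, the ball gives a lower bound of order $\sqrt{n/\ln T}$ for polytopes. Litvak et al. (2014) obtained this order even for projections of polytopes with $T$ facets. Larger lower bounds are known when the dilation is taken about the center of the John ellipsoid (Huang 2017) and for centered bodies (Huang and Rudelson 2026). Those statements leave open whether another center could do better. Lassak and Szarek (2026) survey the area.

### 2.2 Standard tools

We use three classical facts.

**(F1)** Let a compact set span $\mathbb R^d$. After an invertible linear change of coordinates, it lies in the unit ball and carries a finitely supported probability measure $\mu$ with $d\,\mathbb E_\mu[uu^\top]=I$. This is John's decomposition of the identity for the symmetric convex hull (John 1948; Ball 1997).

**(F2)** Let $Y\ge0$ be an affine function of a random vector with a log-concave density. Then $\mathbb EY^j\le j!\,(\mathbb EY)^j$ for all integers $j\ge1$ (Prékopa 1973; Barlow et al. 1963). Hence $\mathbb Ee^Y\le(1-\mathbb EY)^{-1}$ if $\mathbb EY<1$.

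**(F3)** In $\mathbb R^d$ we have $\mathrm{Ent}(X)\le\frac d2\ln(2\pi e\,\mathrm{Tr}(\mathrm{Cov}X)/d)$, with equality for a Gaussian whose covariance is a multiple of $I$ (Cover and Thomas 2006).

The next lemma says that a shift which can be detected increases entropy.

**Lemma 1** *Let $X$ be a finite mixture of nondegenerate Gaussians in $\mathbb R^d$, and let $\xi$ be an independent Bernoulli variable with mean $\alpha\le1/2$. Suppose that a Borel set $A$ satisfies $\Pr(X\in A)\le\alpha$ and $\Pr(X+a\in A)\ge1/2$. Then*

$$
\mathrm{Ent}(X+\xi a)-\mathrm{Ent}(X)\ge\frac\alpha2\ln\frac1{8\alpha}.
$$

**Proof** Let $P_0,P_1$ be the laws of $X$ and $X+a$, and let $P=(1-\alpha)P_0+\alpha P_1$. The left side equals $(1-\alpha)\mathrm{KL}(P_0\|P)+\alpha\,\mathrm{KL}(P_1\|P)$, where $\mathrm{KL}\ge0$ is relative entropy. The data processing inequality gives $\mathrm{KL}(P_1\|P)\ge P_1(A)\ln(1/P(A))-\ln2$. The claim follows from $P(A)\le2\alpha$. □

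Finally, if an affine function $L$ is nonnegative on $\Omega$, then

$$
L(y)\ge-(R-1)L(z)\qquad\text{for all }y\in z+R(\Omega-z). \tag{3}
$$

## 3 An approximation scheme with several ellipsoids

The scheme maps $\Omega$ into a simplex and encloses that simplex with far fewer quadratic inequalities than it has facets.

---
**Algorithm 1** Approximation by several ellipsoids

**Input:** a convex body $\Omega\subset\mathbb R^n$ and an integer $k\ge2$.

(a) Enclose $\Omega$ in one ellipsoid, using (F1).

(b) Select valid linear inequalities and a center $z$ by nearly maximizing the potential (8). The inequalities define an affine map $p$ from $\Omega$ into a simplex.

(c) Enclose the simplex by the system of Theorem 2, and pull that system back through $p$.

**Output:** the center $z$ and the inequalities from (a) and (c).

---

We make no claim about the running time of step (b).

### 3.1 Approximation of the simplex

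We label the coordinates by words and group them by hash values, so that the groups overlap. The hash is the tree construction of Wegman and Carter (1981). Following an agreement down a tree by means of local distributions is an idea familiar from no-signaling proofs (Kalai et al. 2014).

**Theorem 2** *Let $D\ge1$ be an integer and $0<\delta\le1$. Let $q$ be a prime with $q\ge4^{D+2}/\delta^2$ and $q^{2^D}\ge N$. There is a system of at most $3(2^D-1)q^{D+2}$ convex quadratic inequalities, valid on $\Delta_N$, with the following property. For every solution $y$ with $\sum_iy_i=1$, there is a vector $y^+$ such that*

$$
y^+\ge0,\qquad\|y^+\|_1\le2,\qquad\|y-y^+\|_\infty\le\delta. \tag{4}
$$

**Proof** Identify the $N$ coordinates with distinct words $f\in\mathbb F_q^{2^D}$. For a set $A$ of these words, write $y(A)=\sum_{f\in A}y_f$.

Place the letters of $f$ at the leaves of a complete binary tree of height $D$. Given $r\in\mathbb F_q^D$, assign to a node $u$ of height $j$ with children $u',u''$ the value $f_u=f_{u'}+r_jf_{u''}$. Fix an ordering of the nodes in which parents precede children, and denote the root by $o$.

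For every $r\in\mathbb F_q^D$ and $a,b\in\mathbb F_q$, we impose two kinds of inequalities. For each internal node $u$, we require

$$
y(\{g:\ g_{u'}=a,\ g_{u''}=b\})\ge0. \tag{5}
$$

For each node $v\ne o$ with parent $u$, let $S=\{g:g_u=a,\ g_v\ne b\}$. Partition $S$ into classes according to the values at all nodes preceding $v$, and require

$$
\sum_{A\text{ a class of }S}y(A)^2\le y(S). \tag{6}
$$

These inequalities are convex and valid on $\Delta_N$, and their number is at most $3(2^D-1)q^{D+2}$.

Let $y$ be a solution with sum one, and let $r$ be uniformly random. Define

$$
\Lambda_f=\mathbb E_r\,y(\{g:g_o=f_o\}).
$$

By (5), $\Lambda_f\ge0$. We first show that $\Lambda_f$ is close to $y_f$.

For $v\ne o$, let $A_v$ be the set of words whose first disagreement with $f$ is at the node $v$. Then $\{g:g_o=f_o\}$ is the disjoint union of $\{f\}$ and the sets $A_v$. Let $u$ be the parent of $v$. The set $A_v$ is empty or is a class of $S_v=\{g:g_u=f_u,\ g_v\ne f_v\}$. Hence (6) gives $|y(A_v)|\le\sqrt{y(S_v)}$.

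Suppose that $u$ has height $j$, and fix $r_1,\ldots,r_{j-1}$. By (5), $y$ induces a probability distribution on the pairs $(g_{u'},g_{u''})$, and this distribution does not depend on $r_j$. A pair different from $(f_{u'},f_{u''})$ gives $g_u=f_u$ for at most one value of $r_j$. Thus $\mathbb E_r\,y(S_v)\le1/q$. By Jensen's inequality,

$$
|y_f-\Lambda_f|\le\sum_{v\ne o}\mathbb E_r|y(A_v)|\le\frac{2^{D+1}}{\sqrt q}\le\frac\delta2.
$$

Next we bound the large entries of $\Lambda$. For $f\ne g$, the difference $f_o-g_o$ is a nonzero multilinear polynomial in $r$, so it vanishes with probability at most $D/q$. For each $r$, the vector $y$ induces a probability distribution on the root values. Hence, for any set $V$ of words, $\sum_{f\in V}y(\{g:g_o=f_o\})$ is at most one plus the number of pairs in $V$ with equal root values. Therefore

$$
\sum_{f\in V}\Lambda_f\le1+\frac{|V|^2D}{2q}\le2\qquad\text{whenever }|V|\le5/\delta.
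$$

It follows that fewer than $\lceil4/\delta\rceil$ words have $\Lambda_f>\delta/2$, and that their entries sum to at most $2$. Set $y_f^+=\Lambda_f$ for these words and $y_f^+=0$ otherwise. This gives (4). □

### 3.2 Reduction of a general convex body to a simplex

Put $d=n+1$ and identify $\mathbb R^n$ with an affine hyperplane $H\subset\mathbb R^d$ that misses the origin. By (F1), we may assume that $\|x\|\le1$ on $\Omega$, and that $d\,\mathbb E_\mu[uu^\top]=I$ for a probability measure $\mu$ on $\Omega$. Define

$$
z_0=\mathbb E_\mu u,\qquad\mathcal C=\{b:\ b^\top x\ge0\text{ for all }x\in\Omega\},\qquad h(b)=\max_{x\in\Omega}b^\top x.
$$

For $a,b\in\mathcal C$ we have

$$
0\le a^\top b=d\,\mathbb E_\mu[(a^\top u)(b^\top u)]\le d\,(a^\top z_0)\,h(b). \tag{7}
$$

Fix an integer $k\ge2$ and put $\alpha=e^{-8k}$. A *configuration* consists of a real number $M\ge1$ and a finite, possibly empty, list $b_1,\ldots,b_N\in\mathcal C$ such that

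$$
\|b_j\|\ge1,\qquad d\,b_j^\top z_0\le kM,\qquad j=1,\ldots,N.
$$

With a configuration we associate

$$
\ell=\alpha\sum_jb_j,\qquad X=\sum_j\xi_jb_j+\frac G{\sqrt k}.
$$

Here $G$ is a standard Gaussian vector in $\mathbb R^d$, the variables $\xi,\xi_1,\xi_2,\ldots$ are Bernoulli with mean $\alpha$, and all of them are independent.

**Lemma 3** *There are a configuration and a point $z$ in the relative interior of $\Omega$ with the following properties.*

*(i) $h(\ell)\le7M$ and $N+1\le de^{27k}$.*

*(ii) If $a\in\mathcal C$, $\|a\|\ge1$ and $a^\top z\le kM/(2d)$, then $d\,a^\top z_0\le kM$ and*

$$
\mathrm{Ent}(X+\xi a)-\mathrm{Ent}(X)\le3\alpha k.
$$

**Proof** Let $P(v)=\ln\mathbb Ee^{v^\top x}$, where $x$ is uniform on $\Omega$. This is the function underlying the entropic barrier of Bubeck and Eldan (2019). It is convex, and $P(0)=0$.

Let $v\in\mathcal C$, and let $x^*$ maximize $v^\top x$ on $\Omega$. The set $(x^*+\Omega)/2$ has relative volume $2^{-n}$, and $v^\top x\ge h(v)/2$ on it. Hence $P(v)\ge h(v)/2-n\ln2$.

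Define the potential of a configuration by

$$
\Phi=\mathrm{Ent}(X)-\mathrm{Ent}(G/\sqrt k)-P(d\ell/M)-2d\ln M. \tag{8}
$$

Since every $b_j^\top u$ is nonnegative,

$$
N\le\sum_j\|b_j\|^2=d\,\mathbb E_\mu\sum_j(b_j^\top u)^2\le d\,h(\ell)^2/\alpha^2. \tag{9}
$$

Write $h(\ell)=sM$. Using (F3), (9) and $\ln(1+s^2)\le s$, we obtain

$$
\frac\Phi d\le\frac12\ln\Big(1+\frac{ks^2M^2}\alpha\Big)-\frac s2+\ln2-2\ln M\le\frac12\ln\frac k\alpha+\ln2-\ln M.
$$

So $\Phi$ is bounded above. The empty list with $M=1$ has $\Phi=0$. Choose a configuration with $\Phi\ge0$ and $\Phi\ge\sup\Phi-\alpha$. The last display gives $M\le2\sqrt{k/\alpha}$.

Put $v=d\ell/M$. Replacing $M$ by $2M$ gives another configuration, so

$$
\alpha\ge P(v)-P(v/2)-2d\ln2\ge\tfrac12P(v)-2d\ln2.
$$

Thus $d\,h(\ell)/(2M)\le(4d+n)\ln2+2\alpha\le5d\ln2$, which gives $h(\ell)\le7M$. By (9), $N\le196\,dk\,e^{24k}$. This proves (i).

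Let $z_1$ be the barycenter of the probability measure on $\Omega$ with density proportional to $e^{v^\top x}$, and put $z=(z_0+z_1)/2$. This point lies in the relative interior of $\Omega$. A vector $a$ as in (ii) satisfies $d\,a^\top z_0\le kM$ and $d\,a^\top z_1\le kM$. Hence appending $a$ to the list gives a configuration. By (F2), applied to the measure that defines $z_1$,

$$
P(v+d\alpha a/M)-P(v)\le-\ln(1-\alpha k)\le2\alpha k.
$$

The potential increases by at most $\alpha$, so the entropy increases by at most $2\alpha k+\alpha\le3\alpha k$. □

We now show that the selected inequalities need only be enforced in the weak sense of (4).

**Theorem 4** *Let $\Omega\subset\mathbb R^n$ be a convex body and $k\ge2$ an integer. There are an interior point $z$, an ellipsoid $\mathscr E_0\supseteq\Omega$, and an affine map $p$ with $p(\Omega)\subseteq\Delta_{N+1}$ and $N+1\le(n+1)e^{27k}$, such that the following holds. If $y\in\mathscr E_0$ and $p(y)$ admits an approximation as in (4) with $\delta=e^{-17k}$, then*

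$$
y\in z+R(\Omega-z),\qquad R=1+\frac{200(n+1)}k.
$$

**Proof** Take the configuration and the point $z$ from Lemma 3. Let $\mathscr E_0=\{y\in H:\|y\|\le1\}$ and

$$
p_j(y)=\frac{\alpha\,b_j^\top y}{7M}\quad(1\le j\le N),\qquad p_0(y)=1-\sum_{j=1}^Np_j(y).
$$

By Lemma 3(i), $p(\Omega)\subseteq\Delta_{N+1}$. Let $B$ be the matrix with columns $b_j$. (If $N=0$, all products with $B$ below are empty or zero.) For $y$ as in the statement,

$$
B^\top y=\beta+\eta,\qquad\beta\ge0,\qquad\|\beta\|_1\le\frac{14M}\alpha,\qquad\|\eta\|_\infty\le7Me^{-9k}. \tag{10}
$$

Suppose that $y\notin z+R(\Omega-z)$. Separating $z+(y-z)/R$ from the cone over $\Omega$ gives $a\in\mathcal C$ with $a^\top y<-(R-1)a^\top z$. Since $z$ is interior, $a^\top z>0$. Scale $a$ so that $a^\top z=kM/(2d)$. Then

$$
a^\top y<-100M. \tag{11}
$$

In particular $\|a\|\ge1$, so Lemma 3(ii) applies to $a$. We will contradict it by detecting the shift $a$. The obstacle is that $\eta$ is small in the maximum norm but need not be small in the Euclidean norm. We first correct this.

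*Step 1: reducing the error.* Put $\kappa=7kM^2/\alpha$ and $\Gamma=B^\top B/\kappa$. By (7) and Lemma 3, the matrix $\Gamma$ is entrywise nonnegative with row sums at most one, and

$$
\|B^\top a\|_1=a^\top\ell/\alpha\le\kappa. \tag{12}
$$

Thus $\Gamma$ has spectrum in $[0,1]$ and does not increase the maximum norm.

For a polynomial $\varphi$, let $[\varphi]$ be the sum of the absolute values of its coefficients. Suppose that $\varphi\ge0$ on $[0,1]$ and $[\varphi]\le81^k$. Since $\beta^\top\varphi(\Gamma)\beta\ge0$ and $\|y\|\le1$,

$$
\begin{aligned}
\eta^\top\varphi(\Gamma)\eta&\le y^\top B\varphi(\Gamma)B^\top y+2\cdot81^k\|\beta\|_1\|\eta\|_\infty\\
&\le\kappa\Big(\max_{0\le t\le1}t\varphi(t)+\frac1{28k^2}\Big).
\end{aligned} \tag{13}
$$

The last step uses (10) and $784k\le(e^9/81)^k$.

We use the Chebyshev filter from iterative regularization (Engl et al. 1996). It is the polynomial $\psi$ of degree $k$ defined by

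$$
\psi(\sin^2\theta)=\frac{\sin((2k+1)\theta)}{(2k+1)\sin\theta}.
$$

It satisfies $\psi(0)=1$. On $[0,1]$ we have $|\psi(t)|\le1$ and $t\psi(t)^2\le1/(4k^2)$. By the three-term recurrence, the Chebyshev polynomial of degree $j$ has absolute coefficient sum at most $3^j$. Hence $[\psi]\le9^k$. Write $\psi(t)=1-t\chi(t)$, so that $[\chi]\le9^k$, and set

$$
w=B\chi(\Gamma)\eta/\kappa,\qquad y'=y-w,\qquad\eta'=\psi(\Gamma)\eta.
$$

Then $B^\top y'=\beta+\eta'$. By (10) and (12), both $\|\eta'\|_\infty$ and $|a^\top w|$ are at most $9^k\|\eta\|_\infty\le M/k$.

Applying (13) with $\varphi=\psi^2$ gives $\alpha\|\eta'\|^2\le2M^2/k$. Applying it with $\varphi(t)=t\chi(t)^2$, for which $t\varphi(t)=(1-\psi(t))^2\le4$, gives $\|w\|^2\le5$. Together with (11), we have

$$
\|\eta'\|_\infty\le\frac Mk,\qquad\alpha\|\eta'\|^2\le\frac{2M^2}k,\qquad\|y'\|\le4,\qquad a^\top y'\le-99M. \tag{14}
$$

*Step 2: detecting the shift.* Write $X^\top y'=\gamma+Y+Z$, where

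$$
\gamma=\alpha\sum_j\eta_j',\qquad Y=\sum_j\xi_j\beta_j,\qquad Z=\sum_j(\xi_j-\alpha)\eta_j'+\frac{G^\top y'}{\sqrt k}.
$$

We have $Y\ge0$ and $\mathbb EY\le14M$. For $|s|\le1$,

$$
\mathbb Ee^{s(\xi-\alpha)}\le e^{\alpha(e^s-1-s)}\le e^{\alpha s^2}.
$$

Hence (14) and $M\ge1$ give $\mathbb Ee^{\pm kZ/M}\le e^{2k+8k}$. By Markov's inequality, each of the events $Z\ge18M$ and $Z\le-18M$ has probability at most $e^{-8k}=\alpha$.

Let $A=\{v:\ v^\top y'\le\gamma-18M\}$. Since $Y\ge0$, we have $\Pr(X\in A)\le\alpha$. On the other hand, with probability at least $3/4-\alpha\ge1/2$ both $Y\le56M$ and $Z\le18M$ hold. In that case $(X+a)^\top y'\le\gamma-25M$, so $X+a\in A$. Lemma 1 now gives

$$
\mathrm{Ent}(X+\xi a)-\mathrm{Ent}(X)\ge\alpha\Big(4k-\frac32\ln2\Big)>3\alpha k.
$$

This contradicts Lemma 3(ii). □

### 3.3 The approximation bound

**Theorem 5** *Let $k\ge2$ and $1\le D\le k$ be integers with $k2^D\ge\ln(n+1)$. If $T\ge e^{120kD}$, then*

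$$
\rho_n(T)\le1+\frac{200(n+1)}k.
$$

**Proof** Choose a prime $q$ between $e^{37k}$ and $e^{38k}$. With $\delta=e^{-17k}$, we have $q\ge4^{D+2}/\delta^2$ and $q^{2^D}\ge(n+1)e^{27k}$. So Theorem 2 applies to the simplex of Theorem 4.

Pull its inequalities back through $p$, and write them as $g_t\le0$. Add the strictly convex inequality $g_0\le0$ that defines $\mathscr E_0$. The total number of inequalities is at most $3\cdot2^De^{38k(D+2)}\le e^{120kD}$. By Theorems 2 and 4, their solution set contains $\Omega$ and lies in $z+R(\Omega-z)$, where $R=1+200(n+1)/k$.

To obtain nondegenerate ellipsoids, replace each $g_t$ with $t\ge1$ by $g_t+\tau g_0$, where $\tau>0$. The new system is valid on $\Omega$, and its solutions satisfy $g_0\le0$ and $g_t\le\tau|\min g_0|$. Let $R'>R$. Since $z$ is interior, $z+R'(\Omega-z)$ is a neighborhood of $z+R(\Omega-z)$. By compactness, it contains all these solutions when $\tau$ is small. □

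**Corollary 6** *The upper bound in (2) holds for $n\ge2$ and $2\le T\le e^n$. Moreover, $\rho_n(T)=O(n/\ln\ln n)$ for some $T=\exp(O((\ln\ln n)^2))$.*

**Proof** Let $D$ be the least positive integer with $2^D\ge480D(1+\ln n/\ln T)$. Then $2\le D=O(\ln(2+\ln n/\ln T))$.

If $\ln T<120D^2$, John's theorem gives $\rho_n(T)\le n\le120D^2n/\ln T$. Otherwise put $k=\lfloor\ln T/(120D)\rfloor$. Then $k\ge D$ and $k\ge\ln T/(240D)$, so $k2^D\ge\ln(n+1)$. Theorem 5 and $\ln T\le n$ give $\rho_n(T)=O(Dn/\ln T)$.

For the second assertion, take $k=D=\lceil\log_2\ln(n+1)\rceil$ with $n$ large. □

## 4 Worst-case examples

In this section the ellipsoids in (1) may be replaced by any $T$ convex quadratic inequalities valid on $\Omega$. The center $z\in\Omega$ is arbitrary.

**Example 1** Let $s=\lceil128\ln(2T)\rceil$ and $b=\lfloor n/(s+1)\rfloor$. With $t_j\in\mathbb R$ and $x_j\in\mathbb R^s$, define

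$$
\Omega=\Big\{(t_1,x_1,\ldots,t_b,x_b):\ \|x_j\|_1\le t_j,\ \sum_jt_j\le1\Big\}\times[0,1]^{\,n-b(s+1)}. \tag{15}
$$

Each block is hard to approximate within a factor of two, and no center has a large coordinate $t_j$ in every block.

**Theorem 7** *For all $n,T\ge1$, any inclusion (1) for the body (15) requires*

$$
R\ge\frac n{262\ln(2T)}.
$$

*In particular, the lower bound in (2) holds.*

**Proof** Since $s+1\le131\ln(2T)$, it suffices to prove $R\ge1+b/2$. We may assume $b\ge1$. Choose a block $j$ in which $z$ has $t_j\le1/b$. Restrict the $T$ inequalities to the affine subspace on which $t_j=1$, the vector $x_j=x$ is free, and all other coordinates vanish.

Each restriction has the form $g(x)=\|Fx\|^2+c^\top x-\sigma\le0$ and is valid on $\{\|x\|_1\le1\}$. Evaluation at $\pm e_i$ gives $\|Fe_i\|^2+|c_i|\le\sigma$. If $\sigma=0$, then $g$ vanishes identically. Otherwise scale to $\sigma=1$, and let $V$ be the matrix obtained by appending the row $c^\top$ to $F$. The columns of $V$ have norm at most one, and

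$$
\|Vx\|\le\tfrac12\quad\Longrightarrow\quad g(x)\le0. \tag{16}
$$

Let $\zeta$ be uniform on $\{-1,1\}^s$. Then $\mathbb E\|V\zeta\|\le\sqrt s\le s/8$. Changing one sign changes $\|V\zeta\|$ by at most $2$. The bounded differences inequality (McDiarmid 1989) therefore gives

$$
\Pr(\|V\zeta\|>s/4)\le e^{-s/128}\le\frac1{2T}.
$$

By (16) and a union bound, some $x=2\zeta/s$ satisfies all $T$ restrictions. Let $y$ be the corresponding point of $\mathbb R^n$.

The function $L=t_j-\zeta^\top x_j$ is nonnegative on $\Omega$. It satisfies $L(y)=-1$ and $L(z)\le2/b$. By (3), $R-1\ge b/2$. □

The Banach–Mazur distance between convex bodies $\Omega$ and $Q$ is the infimum of the factors $R$ for which an affine image of $Q$ lies between $\Omega$ and a translate of $R\Omega$. It is symmetric in the two bodies. For $R>1$, a translate of $R\Omega$ that contains $\Omega$ equals $z+R(\Omega-z)$ for some $z\in\Omega$.

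**Corollary 8** *There is an absolute constant $c>0$ such that, for all $T>n$, some convex body in $\mathbb R^n$ has Banach–Mazur distance at least $cn/\ln T$ from every polytope with at most $T$ facets. The same statement holds with vertices in place of facets.*

**Proof** The statement for facets follows from Theorem 7.

For vertices, use (15) with the Euclidean norm and $s=\lceil8\ln(2T)\rceil$. We may assume $b\ge1$. Suppose that $Q\subseteq\Omega\subseteq z+R(Q-z)$ with $z\in Q$, and choose $j$ as before. A cap $\{\theta:\theta^\top u>\|u\|/2\}$ of the unit sphere in $\mathbb R^s$ has normalized measure at most $e^{-s/8}$ (Ball 1997). So some unit vector $\theta$ makes $L=t_j/2-\theta^\top x_j$ nonnegative at all vertices of $Q$.

Now $L(z)\le3/(2b)$, while $L$ takes the value $-1/2$ on $\Omega$. Applying (3) to $Q$ gives $R\ge1+b/3$. □

By the upper bounds recalled in Section 2.1, Corollary 8 is sharp in order for $n^{1+\varepsilon}\le T\le e^n$.

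**Example 2** Let $\Omega=\Delta_N$ with $N=n+1$, regarded as a convex body in its affine hull. For small $T$, this example is stronger than Example 1.

**Theorem 9** *If $n\ge4\cdot32^T$, then $\rho_n(T)\ge n/18$. For every fixed $T$, we have $\lim_{n\to\infty}\rho_n(T)/n=1$.*

**Proof** Let $c$ be the centroid of $\Delta_N$. Write the valid inequalities as

$$
g_t(y)=\|F_t(y-c)\|^2-s_t(y)\le0
$$

with $s_t$ affine, and put $f_{ti}=F_t(e_i-c)$. Then $\|f_{ti}\|^2\le s_t(e_i)$. If $s_t(c)=0$, then $g_t$ vanishes identically and can be dropped. So we may assume $s_t(c)=1$.

Fix $0<\varepsilon\le1$. At least $\varepsilon N/2$ indices satisfy $z_i\le(1+\varepsilon)/N$. At most $\varepsilon N/4$ indices satisfy $\sum_ts_t(e_i)>4T/\varepsilon$. Hence there is a set $I$ of at least $\varepsilon N/4$ indices with

$$
z_i\le\frac{1+\varepsilon}N,\qquad\sum_ts_t(e_i)\le\frac{4T}\varepsilon.
$$

For the first assertion, take $\varepsilon=1$. On $I$, the vector $(\lfloor s_t(e_i)\rfloor)_t$ takes at most $\binom{5T}T\le32^T<|I|$ values. So there are distinct $i,j\in I$ with $|s_t(e_i)-s_t(e_j)|\le1$ for all $t$. The point $y=(8c+2e_j-e_i)/9$ satisfies

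$$
\|F_t(y-c)\|^2\le\frac{s_t(e_j)+1}9\le\frac{s_t(e_j)+7}9\le s_t(y).
$$

Since $y_i=8/(9N)-1/9$, inequality (3) gives $R\ge N/18$.

For the second assertion, fix $\varepsilon$ and $T$. Choose $\tau>0$ and an integer $r$ with $6\tau+32T/(\varepsilon r)\le\varepsilon$. On $I$, all the numbers $s_t(e_i)$ and $f_{ti}^\top f_{tj}$ are bounded by $4T/\varepsilon$ in absolute value. For large $n$, Ramsey's theorem gives $r+1$ indices in $I$ with the following property: for each $t$, the values $s_t(e_i)$ lie in an interval of length $\tau$, and so do the values $f_{ti}^\top f_{tj}$ with $i\ne j$.

Let $i$ be one of these indices, and let $\bar e$ be the centroid of the other $r$ vertices. Put $\bar f_t=F_t(\bar e-c)$ and $y'=2\bar e-e_i$. Then

$$
g_t(y')=\|f_{ti}\|^2+4\big(\|\bar f_t\|^2-\bar f_t^\top f_{ti}\big)-s_t(y')\le4\Big(\tau+\frac{8T}{\varepsilon r}\Big)+2\tau\le\varepsilon.
$$

Since $g_t(c)=-1$, convexity shows that $y=(y'+\varepsilon c)/(1+\varepsilon)$ satisfies all the inequalities. Applying (3) to the $i$th coordinate gives $R\ge n/(1+\varepsilon)^2$. As $\varepsilon$ is arbitrary and $\rho_n(T)\le n$, the limit follows. □

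**Example 3** For symmetric bodies, even $n$ ellipsoids do not improve the order of John's factor $\sqrt n$. Let $\Omega=\{x\in\mathbb R^n:\|x\|_1\le1\}$ and $T\le n$. Form matrices $V_t$ as in (16), and let $G$ be a standard Gaussian vector.

By Markov's inequality, each event $\|V_tG\|\le2\sqrt n$ has probability at least $3/4$. Symmetric convex sets are positively correlated under the Gaussian measure (Royen 2014), so all these events occur together with probability at least $(3/4)^n$. In contrast,

$$
\Pr(\|G\|_1\le n/4)\le\frac{(n/2)^n}{n!\,(2\pi)^{n/2}}<\Big(\frac34\Big)^n.
$$

Hence some $x=G/(4\sqrt n)$ satisfies all $T$ inequalities and has $\|x\|_1\ge\sqrt n/16$. Since $z+R(\Omega-z)\subseteq2R\,\Omega$, we get $R\ge\sqrt n/32$.

## 5 Conclusion

We have extended John's theorem to intersections of $T$ ellipsoids. For fixed $\varepsilon>0$ and $n^\varepsilon\le T\le e^n$, the optimal factor for general convex bodies is of order $n/\ln T$. In the worst case, $n^\varepsilon$ ellipsoids therefore do as well, up to a constant, as any polynomial number of ellipsoids or halfspaces. A fixed number of ellipsoids does asymptotically no better than one. The lower bounds concern inclusions of the form (1), and do not restrict algorithms that use the objective function in other ways.

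Two questions remain open. For $T=n^{o(1)}$ the two sides of (2) do not match: the factor stays of order $n$ for $T$ up to a constant multiple of $\ln n$, and is $o(n)$ for some $T=\exp(O((\ln\ln n)^2))$. We also do not know whether the configuration of Lemma 3 can be found efficiently.
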